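# How Many Normals Determine a Lipschitzian Pseudoconvex Function?

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many normals to its level sets must be observed in order to recover a pseudoconvex function of $n$ variables within $\varepsilon$ on a box. The function is monotone with respect to a cone and normalized along an axis. It is also Lipschitzian: the distance between two level surfaces varies by a bounded factor along them. Neither differentiability nor strict convexity is assumed, and an observation returns an arbitrary exact normal. For deterministic procedures which choose the points sequentially, the optimal number has order $\varepsilon^{-2}$ if $n=2$, $\varepsilon^{-2}\log^2(1/\varepsilon)$ if $n=3$, and $\varepsilon^{-(n+1)/2}$ if $n\ge4$. For points fixed in advance it has order $\varepsilon^{-\max(3,n)}$, up to a logarithmic factor when $n=3$. We also obtain the optimal deterministic order for recovering a Lipschitz convex function from subgradients alone. The results apply locally to the recovery of preferences from demand.

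**Keywords** Pseudoconvexity · Level Sets Integration · Information Complexity · Revealed Preferences

**Mathematics Subject Classification** 26B25 · 41A25 · 91B42

## 1 Introduction

The subgradients of a convex function determine it up to a constant [1]. Crouzeix, Eberhard and Ralph [2] studied the ordinal version of this fact, in which a pseudoconvex function is rebuilt from the normals to its level sets. They enclosed the normalized solutions between two sandwich functions, showed that these may differ, and approached uniqueness through plane sections. The existence of a quasiconvex solution has since been settled in great generality by De Pascale and Pegon [3]. Uniqueness holds for the Lipschitzian preferences of Mas-Colell [4], and growing finite sets of observations then identify the solution in the limit [5, 6].

Any actual integration, like any experiment on a consumer, uses finitely many normals. The results just quoted do not say how many are needed, or where they should be taken. We treat both questions for Lipschitzian functions, exact observations and deterministic procedures. The number of normals required for accuracy $\varepsilon$ has the following order.

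| | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| Points chosen sequentially | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ | $\varepsilon^{-(n+1)/2}$ |
| Points fixed in advance | $\varepsilon^{-3}$ | between $\varepsilon^{-3}$ and $\varepsilon^{-3}\log^4(1/\varepsilon)$ | $\varepsilon^{-n}$ |

The upper bounds allow multivalued normal maps, and the observations they produce exclude irregular competitors as well as Lipschitzian ones. The sequential lower bound holds at each function which is regular in the sense of Section 5, even if the points are chosen with full knowledge of that function.

Convex integration from finite data is studied in [7]. In one variable it amounts to integrating a monotone function, and its optimal order is due to Kiefer [8]. The exponent $(n-1)/2$ for approximating one known convex body by a polytope is due to Dudley [9] and to Bronshtein and Ivanov [10]. Here the body is unknown, and an observation does not even tell on which level surface it was made. Levels have to be carried from the axis by integration. The cost of this transport dominates when $n=2$, is critical when $n=3$, and does not affect the order when $n\ge4$. To our knowledge these optimal orders are new. Related work in economics is discussed in Section 7.

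## 2 Statement of the Problem

### 2.1 Functions and Observations

Let $n\ge2$, $m=n-1$, $Y=[-1,1]^m$ and $V=Y\times\mathbb R$. Points of $V$ are written $x=(y,z)$. Signs are simpler if the pseudoconvex function $f$ is replaced by $u=-f$. Let $\mathcal Q$ be the set of quasiconcave functions $v:V\to\mathbb R$ such that

- (Q1) $v(0,z)=z$ for all $z$,
- (Q2) $v(y',z')\ge v(y,z)$ whenever $z'-z\ge\|y'-y\|$.

These correspond to the normalization and the cone condition of [2, Section 6]. Continuity is not required. Note that $|v(y,z)-z|\le\|y\|$. For $v\in\mathcal Q$ and $\lambda\in\mathbb R$, the function
$$g^v_\lambda(y):=\inf\{z: v(y,z)\ge\lambda\}$$
is convex and 1-Lipschitz on $Y$, and $g_\lambda^v(0)=\lambda$.

For $L\ge1$, the *Lipschitzian class* $\mathcal U_L$ consists of those $u\in\mathcal Q$ for which

- (Q3) $t/L\le u(y,z+t)-u(y,z)\le Lt$ for all $(y,z)\in V$ and $t\ge0$.

For such a function we write $g_\lambda=g^u_\lambda$. The level surface $\{u=\lambda\}$ is the graph of $g_\lambda$, and
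$$t/L\le g_{\lambda+t}-g_\lambda\le Lt\qquad(t\ge0).\tag{1}$$
The class $\mathcal U_1$ consists of the functions $z-g_0(y)$, so that $L=1$ is the case of convex integration. Some condition across levels is needed, since otherwise even the whole normal map may fail to determine the function [2, Example 6.2].

For $x=(y,z)$ with $y\in\operatorname{int}Y$, set $\Gamma_u(x):=\partial g_{u(x)}(y)$. The vectors $(p,-1)$ with $p\in\Gamma_u(x)$ generate the normal cone at $x$ to the level set of $-u$, and $\|p\|\le1$. An *observation* is a pair $(x,p)$, where we choose $x$ and receive an arbitrary $p\in\Gamma_u(x)$. A function $v\in\mathcal Q$ *agrees* with it if
$$x'\in V,\quad z'\le z+\langle p,y'-y\rangle\quad\Longrightarrow\quad v(x')\le v(x).\tag{2}$$
For a Lipschitzian $v$ this is equivalent to $p\in\Gamma_v(x)$.

### 2.2 Finite Sandwich Functions

Given a finite set $S$ of observations, let $u^S_-$ and $u^S_+$ be the infimum and the supremum of all $v\in\mathcal Q$ which agree with them. With $D:=Y\times[-n,n]$, put
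$$\operatorname{gap}(S):=\sup_D\,(u^S_+-u^S_-).$$
This number depends on the data only.

A *sequential design* is a deterministic rule which selects each point from the previous answers. A *fixed design* is a set of points selected beforehand. Let $N_{\rm seq}(\varepsilon)$ and $N_{\rm fix}(\varepsilon)$ be the least numbers of observations with which such designs guarantee $\operatorname{gap}(S)\le\varepsilon$, for all $u\in\mathcal U_L$ and all possible answers. We count observations, not arithmetic operations.

Define
$$R(\varepsilon):=\begin{cases}\varepsilon^{-1}&\text{if }m=1,\\ \varepsilon^{-1}\log^2(2+1/\varepsilon)&\text{if }m=2,\\ \varepsilon^{-m/2}&\text{if }m\ge3.\end{cases}$$
The letters $c,C$ denote positive constants depending only on $n$ and $L$, unless otherwise stated. We write $A\asymp B$ if $cB\le A\le CB$ for all small $\varepsilon$.

**Theorem 2.1 (Sequential Designs)** *For $n\ge2$ and $L>1$, $N_{\rm seq}(\varepsilon)\asymp R(\varepsilon)/\varepsilon$.*

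**Theorem 2.2 (Fixed Designs)** *Let $L>1$. Then $N_{\rm fix}(\varepsilon)\asymp\varepsilon^{-3}$ if $n=2$, and $N_{\rm fix}(\varepsilon)\asymp\varepsilon^{-n}$ if $n\ge4$. If $n=3$, then for small $\varepsilon$*
$$c\,\varepsilon^{-3}\le N_{\rm fix}(\varepsilon)\le C\varepsilon^{-3}\log^4(1/\varepsilon).$$

**Theorem 2.3 (Convex Integration)** *Consider the convex 1-Lipschitz functions on $Y$ which vanish at $0$. The least number of subgradients with which a sequential design determines every such function within $\varepsilon$, uniformly on $Y$, is $\asymp R(\varepsilon)$.*

Each lower bound in Theorems 2.1 and 2.2 is proved with two indistinguishable members of $\mathcal U_L$. It therefore applies to any method of reconstruction from these data, including those which exploit (Q3).

Section 3 treats integration along one segment. Sections 4 and 5 prove Theorems 2.1 and 2.3, and Section 6 proves Theorem 2.2.

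## 3 Integration in a Plane Section

Polygonal approximations of indifference curves go back to Samuelson [11] and Houthakker [12]; see also Vartia [13]. We need an error estimate which does not involve curvature.

Let $a,b\in\operatorname{int}Y$, $k\ge1$ and $\tau\ge0$. A *polygon* from $a$ to $b$, with $k$ steps and tolerance $\tau$, is a sequence of observations $(x_i,p_i)$, $0\le i\le k$, such that
$$y_i=a+\tfrac ik(b-a),\qquad z_i+\tfrac{q_i}k-\tau\le z_{i+1}\le z_i+\tfrac{q_i}k,\qquad q_i:=\langle p_i,b-a\rangle .$$

**Lemma 3.1** *Let $u\in\mathcal U_L$. Every $v\in\mathcal Q$ which agrees with a polygon is nonincreasing along its vertices, and*
$$0\le u(x_0)-u(x_k)\le L\Big(\frac{q_k-q_0}{k}+k\tau\Big).$$

*Proof:* The first assertion is (2), and it applies to $u$. The point $x_i'=(y_i,z_{i+1}-q_{i+1}/k)$ lies on the hyperplane observed at $x_{i+1}$. Hence $u(x_i')\le u(x_{i+1})\le u(x_i)$. Thus $x_i'$ lies vertically below $x_i$, at a distance of at most $(q_{i+1}-q_i)/k+\tau$. By (Q3),
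$$u(x_i)-u(x_{i+1})\le u(x_i)-u(x'_i)\le L\big((q_{i+1}-q_i)/k+\tau\big).$$
Sum over $i$. □

## 4 An Optimal Sequential Design

We recover one level surface by successive halvings of the error. Fix $u\in\mathcal U_L$, a level $\lambda$, and $\delta\in(0,2\sqrt m]$. A function is called *admissible* if it belongs to $\mathcal Q$ and agrees with all observations made so far.

### 4.1 Brackets

A *bracket of width $\omega$* at $a\in Y$ is a pair of known heights $z^-,z^+$ such that
$$|u(a,z^\pm)-\lambda|\le\omega,\qquad v(a,z^-)<\lambda\le v(a,z^+)\quad\text{for all admissible }v.$$
It gives $z^-\le g^v_\lambda(a)\le z^+$. Hence, by (1),
$$|g^v_\lambda(a)-g_\lambda(a)|\le L\omega\quad\text{for all admissible }v.\tag{3}$$
At $a=0$, the heights $\lambda-\omega$ and $\lambda$ form a bracket without any observation.

We say that a segment $[a,b]\subset\operatorname{int}Y$ *has weight* $B>0$ if
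$$\langle p'-p,b-a\rangle\le B\Big(1+\frac{|\mu-\lambda|+|\mu'-\lambda|}{\delta}\Big)\tag{4}$$
for all $\mu,\mu'\in\mathbb R$, $p\in\partial g_\mu(a)$ and $p'\in\partial g_{\mu'}(b)$. This condition is symmetric in $a$ and $b$.

**Lemma 4.1** *Suppose that $[a,b]$ has a known weight $B$ and that a bracket of width $\omega$ is known at $a$. If $\eta>0$ and $\omega+\eta\le\delta$, then $C(1+B/\eta)$ observations produce a bracket of width $\omega+\eta$ at $b$.*

*Proof:* Put $\eta'=\eta/(2L^2)$. We use polygons with $k=\lceil4LB/\eta'\rceil$ steps and tolerance $0$. Suppose that such a polygon starts over either end, at a point where $|u-\lambda|\le\delta$. By Lemma 3.1 and (4), the decrease $\Delta$ of $u$ along it satisfies
$$\Delta\le\tfrac{\eta'}4\,(3+\Delta/\delta)\le\tfrac34\eta'+\tfrac14\Delta .$$
Thus $\Delta\le\eta'$.

The polygon starting at $(a,z^-)$ ends at a suitable lower point over $b$.

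Next, put $\mu=u(a,z^+)$, run the polygon from $(a,z^+)$, and raise its endpoint by $2L\eta'$. The resulting point $x^+$ satisfies $\mu+\eta'\le u(x^+)\le\mu+\eta$. Run a third polygon from $x^+$ back to $a$. It ends at a level at least $\mu$, hence at or above $(a,z^+)$. Therefore $v(x^+)\ge v(a,z^+)\ge\lambda$ for every admissible $v$, and $x^+$ is a suitable upper point. □

### 4.2 Segments of Small Weight

On a segment of length $r$, the quantity $\langle p'-p,b-a\rangle$ is of order $r^2$ for a smooth surface, but may be of order $r$ across a ridge. We recover the quadratic order in two steps. As in [9], we index the surface by a nearest point construction, here Moreau's [14]. We then move each node to the center of a section, where all nearby level surfaces have controlled slopes.

For a continuous convex function $\varphi$ on $Y$ and $w\in\mathbb R^m$, let
$$M\varphi(w):=\min_{y\in Y}\big[\varphi(y)+\tfrac12\|y-w\|^2\big].$$
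Suppose that a continuous convex $\hat g$ with $\|\hat g-g_\lambda\|_\infty\le\delta$ is known. Put
$$H_w(y):=\hat g(y)+\tfrac12\|y-w\|^2-M\hat g(w),\qquad \Omega_w:=\{y\in Y:H_w(y)\le2\delta\}.$$
The set $\Omega_w$ is compact and convex, with nonempty interior. By John's theorem [15], there are a point $c_w$ and an ellipsoid $E_w$ centered at $0$ such that
$$c_w+E_w\subset\Omega_w\subset c_w+mE_w .$$
Let $\|\cdot\|_w$ be the norm with unit ball $E_w$, and fix
$$\theta:=\frac1{4(8+3L+8m)}.$$
Among the points $y$ with $y+\theta E_w\subset\Omega_w$, choose a maximal set $T_w$ whose mutual $\|\cdot\|_w$-distances are at least $\theta$. Comparing volumes gives $\operatorname{card}T_w\le(1+2m/\theta)^m\le C$. These points and $c_w$ lie in $\operatorname{int}Y$.

**Lemma 4.2** *For all $w,w'\in\mathbb R^m$:*

1. *The segment $[c_w,c_{w'}]$ has weight $C(\delta+\|w-w'\|^2)$.*
2. *For $y\in T_w$, the segment $[c_w,y]$ has weight $C\delta$.*
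3. *If $\varphi$ is continuous and convex and $\|\varphi-\hat g\|_\infty\le\delta$, then*
$$\min_{y\in T_w}\big[\varphi(y)+\tfrac12\|y-w\|^2\big]\le M\varphi(w)+8\theta\delta .$$

*Proof:* We begin with three estimates. By (1), the oscillation on $\Omega_w$ of the convex function $g_\mu+\frac12\|\cdot-w\|^2$ is at most $4\delta+2L|\mu-\lambda|$. If $y+\theta E_w\subset\Omega_w$ and $p\in\partial g_\mu(y)$, the subgradient inequality therefore gives
$$|\langle p+y-w,d\rangle|\le\theta^{-1}\big(4\delta+2L|\mu-\lambda|\big)\|d\|_w\qquad\forall d\in\mathbb R^m.\tag{5}$$

Let $\hat y$ minimize $H_w$, let $y\in Y$, and put $t=\max\{1,H_w(y)/(2\delta)\}$. By convexity, $\hat y+(y-\hat y)/t\in\Omega_w$. Hence $\|y-\hat y\|_w\le2mt$, and
$$\|y-c_w\|_w\le3m\max\{1,H_w(y)/(2\delta)\}.\tag{6}$$

Put $r=\|w-w'\|$. The function $H_w-H_{w'}$ is affine, its gradient has norm $r$, and it is nonpositive at $\hat y$. Strong convexity gives $H_w(y)\ge\frac12\|y-\hat y\|^2$. Thus $H_w(y)-H_{w'}(y)\le r\|y-\hat y\|\le r^2+\frac12H_w(y)$, that is,
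$$H_w\le2H_{w'}+2r^2.\tag{7}$$

1) Let $d=c_{w'}-c_w$. By (6) and (7), both $\|d\|_w$ and $\|d\|_{w'}$ are at most $3m(2+r^2/\delta)$. For $p\in\partial g_\mu(c_w)$ and $p'\in\partial g_{\mu'}(c_{w'})$,
$$\langle p'-p,d\rangle=\langle p'+c_{w'}-w',d\rangle-\langle p+c_w-w,d\rangle+\langle w'-w-d,d\rangle .$$
The last term is at most $r^2/4$. Apply (5) to the other two.

2) Use the same identity with $w'=w$ and with $y$ in place of $c_{w'}$. Here $\|d\|_w\le m$.

3) Let $G=\varphi+\frac12\|\cdot-w\|^2$. Its minimizer $y^*$ lies in $\Omega_w$, and its oscillation on $\Omega_w$ is at most $4\delta$. The point $y^\circ=(1-2\theta)y^*+2\theta c_w$ satisfies $y^\circ+\theta E_w\subset\Omega_w$. By maximality, some $y\in T_w$ has $\|y-y^\circ\|_w\le\theta$. Then $y=(1-2\theta)y^*+2\theta s$ with $s\in c_w+\frac12E_w\subset\Omega_w$. Convexity gives $G(y)\le G(y^*)+8\theta\delta$. □

### 4.3 Recovering One Level Surface

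**Proposition 4.1** *Let $\lambda\in\mathbb R$ and $0<\varepsilon\le1$. There is a sequential design with at most $CR(\varepsilon)$ observations after which, for any $u\in\mathcal U_L$, all admissible $v,v'$ satisfy $\|g^v_\lambda-g^{v'}_\lambda\|_\infty\le\varepsilon$.*

*Proof:* Without observations the conclusion holds with $2\sqrt m$ in place of $\varepsilon$. Suppose that it holds with $\delta$. We obtain it with $\delta/2$ from $CR(\delta)$ further observations. This is enough, because $R$ is decreasing and $R(2\delta)\le R(\delta)/2$.

Choose from the data any admissible $v_0$, and put $\hat g=g^{v_0}_\lambda$. Then $\|g_\lambda^v-\hat g\|_\infty\le\delta$ for all admissible $v$, including $u$.

*The tree.* Let $W=[-2,2]^m$, and let $W_j$ be its regular grid of $(2^j+1)^m$ points. Let $J$ be the least integer with $4^{-J}\le\theta\delta$. Join $0$ to each $c_w$ with $w\in W_0$. For $1\le j\le J$ and $w\in W_j$, join $c_{w'}$ to $c_w$, where $w'$ is a point of $W_{j-1}$ nearest to $w$.

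The segments of generation $j$ have weight $C4^{-j}$. For $j=0$ this holds because slopes have norm at most $1$. For $j\ge1$ it follows from Lemma 4.2, since $\theta\delta<4^{1-J}$. Set
$$a_j:=2^{j(m-2)/2},\qquad \Sigma:=\sum_{j=0}^Ja_j,\qquad\eta_j:=\theta\delta\,a_j/\Sigma .$$
Start from a bracket of width $\theta\delta$ at $0$. Carry it through the tree by Lemma 4.1, using $\eta_j$ in generation $j$. Then, for $w\in W_J$, carry it from $c_w$ to every point of $T_w$, using $\eta=\theta\delta$. All widths are at most $3\theta\delta\le\delta$.

*The cost.* Since $\eta_j\le4^{1-j}$, the number of observations is at most
$$C\sum_{j=0}^J\frac{2^{jm}4^{-j}}{\eta_j}+C2^{Jm}\le C\,\frac{\Sigma^2}{\delta}+C\delta^{-m/2}.$$
The sum $\Sigma$ is bounded if $m=1$, equals $J+1$ if $m=2$, and satisfies $\Sigma^2\le C\delta^{1-m/2}$ if $m\ge3$. In each case the cost is at most $CR(\delta)$.

*The accuracy.* Let $v$ be admissible after these observations. By (3) and part 3 of Lemma 4.2,
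$$|Mg^v_\lambda-Mg_\lambda|\le(8+3L)\theta\delta\quad\text{on }W_J.$$
For convex $\varphi$, the function $M\varphi$ is convex and $M\varphi-\frac12\|\cdot\|^2$ is concave. Write $w\in W$ as a convex combination $\sum t_iw_i$ of the vertices of its grid cube. Then
$$0\le\sum t_iM\varphi(w_i)-M\varphi(w)\le\tfrac12\sum t_i\|w_i-w\|^2\le8m4^{-J}\le 8m\theta\delta.$$
Consequently $|Mg^v_\lambda-Mg_\lambda|\le\delta/4$ on $W$.

Finally, if $\varphi$ is convex and 1-Lipschitz and $y\in\operatorname{int}Y$, then
$$\varphi(y)=\max_{w\in W}\big[M\varphi(w)-\tfrac12\|y-w\|^2\big],$$
the maximum being attained at any $w\in y+\partial\varphi(y)$. Hence $\|g^v_\lambda-g_\lambda\|_\infty\le\delta/4$. Any two admissible surfaces thus differ by at most $\delta/2$. □

### 4.4 Recovering the Function

*Proof of the upper bound in Theorem 2.1:* Put $\delta=\varepsilon/(2L+2)$. Apply Proposition 4.1, with accuracy $\delta$, to each level in $\delta\mathbb Z\cap[-2n-1,2n+1]$. This takes at most $CR(\varepsilon)/\varepsilon$ observations.

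Let $v$ be admissible and $x=(y,z)\in D$, so that $|u(x)|\le2n$. Let $\lambda$ be the largest chosen level smaller than $u(x)-L\delta$, and $\lambda'$ the smallest one larger than $u(x)+L\delta$. By (1),
$$g^v_\lambda(y)\le g_\lambda(y)+\delta<z<g_{\lambda'}(y)-\delta\le g^v_{\lambda'}(y).$$
Hence $\lambda\le v(x)<\lambda'$, and $|v(x)-u(x)|\le(L+1)\delta=\varepsilon/2$. □

The constant $L$ need not be known. The design built for a value $L'$ makes at most $C(n,L')R(\varepsilon)/\varepsilon$ observations even if $u\notin\mathcal U_{L'}$. One may run it for $L'=2,3,\dots$ until $\operatorname{gap}(S)\le\varepsilon$, without changing the order of the cost.

In short: *one level surface costs $R(\varepsilon)$ normals, and $1/\varepsilon$ such surfaces determine the function, up to constant factors.*

## 5 No Design Does Better

Let $L>1$ and $0<\alpha<1$. We call $u\in\mathcal U_L$ *$\alpha$-regular* if $g(y,\lambda):=g_\lambda(y)$ is of class $C^2$ and
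$$\|\nabla_yg\|\le1-\alpha,\quad\frac{1+\alpha}L\le\partial_\lambda g\le(1-\alpha)L,\quad\nabla^2_yg\succeq\alpha I,\quad\|\nabla^2g\|\le\frac1\alpha .$$
For small $\alpha$, an example is $u(y,z)=z-\|y\|^2/(4m)$.

### 5.1 Perturbations Which Preserve Given Normals

**Lemma 5.1** *Let $u$ be $\alpha$-regular, $\sigma=\alpha^2/(14L)$ and $0<h\le1$. Let $\Psi(y,\lambda)$ be of class $C^2$ on $V$, with $\Psi(0,\cdot)=0$ and*
$$|\Psi_\lambda|\le1,\quad\|\Psi_y\|\le h,\quad\|\Psi_{yy}\|\le1,\quad\|\Psi_{y\lambda}\|\le h^{-1},\quad|\Psi_{\lambda\lambda}|\le h^{-2},\tag{8}$$
*where subscripts denote derivatives. Then $\tilde u(x):=u(x)+\sigma\Psi(y,u(x))$ belongs to $\mathcal U_L$. Moreover, $\Gamma_{\tilde u}(x)=\Gamma_u(x)$ whenever $\Psi_y(y,u(x))=0$.*

*Proof:* Let $\Lambda(y,\lambda)$ be the solution of $\Lambda+\sigma\Psi(y,\Lambda)=\lambda$. The level surfaces of $\tilde u$ are the graphs of $\tilde g(y,\lambda)=g(y,\Lambda(y,\lambda))$, and $\tilde g(0,\lambda)=\lambda$. Implicit differentiation gives
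$$\frac1{1+\sigma}\le\Lambda_\lambda\le\frac1{1-\sigma},\qquad\Lambda_y=-\frac{\sigma\Psi_y}{1+\sigma\Psi_\lambda},\qquad\|\Lambda_y\|\le2\sigma h\le h,$$
$$\|\Lambda_{yy}\|\le2\sigma\big(\|\Psi_{yy}\|+2\|\Psi_{y\lambda}\|\|\Lambda_y\|+|\Psi_{\lambda\lambda}|\|\Lambda_y\|^2\big)\le8\sigma .$$
By the chain rule, $1/L\le\partial_\lambda\tilde g\le L$, $\|\nabla_y\tilde g\|\le1-\alpha+2L\sigma\le1$, and
$$\nabla_y^2\tilde g\succeq(\alpha-6\sigma/\alpha-8L\sigma)I\succeq0 .$$
Thus $\tilde u\in\mathcal U_L$. Where $\Psi_y$ vanishes, so does $\Lambda_y$, and the two surfaces through $x$ have the same slope. □

### 5.2 Paths with Short Steps

The next lemma is the source of the squared logarithm. For a finite set $A\subset Y$ and $y\in Y$, let
$$\mathcal E_A(y):=\min\Big\{\sum_{i=0}^{k-1}\|y_{i+1}-y_i\|^2:\ k\ge1,\ y_0=y,\ y_k=0,\ y_1,\dots,y_{k-1}\in A\Big\}.$$
The intermediate vertices may be taken distinct.

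**Lemma 5.2** *If $\delta$ is small and $\mathcal E_A\le\delta$ on $Y$, then $\operatorname{card}A\ge cR(\delta)$.*

*Proof:* If $m=1$, a path from $1$ to $0$ needs at least $1/\delta$ steps, by the Cauchy–Schwarz inequality. If $m\ge3$, it suffices to note that the balls of radius $\sqrt\delta$ centered on $A\cup\{0\}$ cover $Y$.

Let $m=2$. Put $r_j=1000^{-j}$, and let $J$ be the largest integer with $r_J\ge8\sqrt\delta$. Then $J\ge c\log(1/\delta)$. For $y\in Y':=[\frac12,1]^2$, choose an optimal path and parametrize it by arc length from $y$. The choice can be made measurably, because there are finitely many lists of distinct intermediate vertices.

For $1\le j\le J$, let $A_j(y)\subset A$ be the set of vertices with parameter in $[r_j/2,r_j]$. Let $e_j(y)$ be the sum of the squared lengths of the steps joining these vertices. No step is longer than $\sqrt\delta$, so these steps have total length at least $r_j/4$. Hence
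$$\operatorname{card}A_j(y)\ge\frac{r_j^2}{16\,e_j(y)},\qquad\sum_{j=1}^Je_j(y)\le\delta.\tag{9}$$
Let $\bar e_j$ be the mean of $e_j$ on $Y'$. The set $G_j=\{y\in Y':e_j(y)\le2\bar e_j\}$ has area at least $1/8$.

We now select paths so that no vertex is counted at two scales. Define finite sets $Y_1,\dots,Y_J$ inductively. At stage $j$, consider the initial arcs, of length $r_i$, of the paths starting in $Y_i$, for all $i<j$. Remove their closed $r_j$-neighborhoods from $G_j$. Let $Y_j$ be a maximal subset of the remainder with mutual distances at least $3r_j$.

By separation, $\operatorname{card}Y_i\le r_i^{-2}$. The $r_j$-neighborhood of an arc of length $r_i$ is covered by $2r_i/r_j$ discs of radius $2r_j$. The removed area is therefore at most $8\pi\sum_{i<j}r_j/r_i<1/16$. By maximality, $\operatorname{card}Y_j\ge c\,r_j^{-2}$.

For $y\in Y_j$, the set $A_j(y)$ lies within distance $r_j$ of $y$. It meets neither the other sets selected at stage $j$ nor the earlier arcs. All selected sets are thus disjoint. By (9) and the Cauchy–Schwarz inequality,
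$$\operatorname{card}A\ge\sum_{j=1}^J\sum_{y\in Y_j}\operatorname{card}A_j(y)\ge c\sum_{j=1}^J\frac1{\bar e_j}\ge\frac{cJ^2}{\delta}.\qquad\square$$

As in Whitney's example [16], we turn this into a function which varies between prescribed critical points.

**Lemma 5.3** *There is $c_0>0$ with the following property. If $\delta$ is small and $A\subset Y$ has at most $c_0R(\delta)$ points, there is $\psi\in C^\infty(Y)$ such that*
$$\psi(0)=0,\quad\nabla\psi=0\text{ on }A,\quad\max_Y|\psi|=\delta,\quad\|\nabla\psi\|\le C\sqrt\delta,\quad\|\nabla^2\psi\|\le C .$$

*Proof:* By Lemma 5.2, $\mathcal E_A(y_*)>\delta$ for some $y_*\in Y$. Consider the complete graph on $A'=A\cup\{0,y_*\}$, with edge lengths $\|a-b\|^2$. Let $\psi_0$ be the distance to $0$ in this graph. Then $\psi_0(y_*)>\delta$, $0\le\psi_0\le m$, and $|\psi_0(a)-\psi_0(b)|\le\|a-b\|^2$.

Under these last two conditions, Whitney's extension theorem [17, Chapter VI, Theorem 4] provides a $C^1$ extension whose gradient vanishes on $A'$ and is Lipschitz with a constant depending only on $m$. In a ball of radius $\rho$ about $a\in A'$, this extension is $\psi_0(a)+O(\rho^2)$ and its gradient is $O(\rho)$. Cutting off in small disjoint balls therefore makes it constant near each $a$, and multiplies the Lipschitz constant of the gradient by a bounded factor. A mollification at a smaller scale makes it smooth.

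Multiply the result by a number in $(0,1)$ so that $\max_Y|\psi|=\delta$. The gradient bound follows from Taylor's formula with steps of length $\sqrt\delta$ in the coordinate directions. □

### 5.3 The Lower Bounds

**Theorem 5.1** *Let $L>1$ and let $u$ be $\alpha$-regular. There are $c,\varepsilon_0>0$, depending only on $n,L,\alpha$, with the following property. For $\varepsilon\le\varepsilon_0$ and any set $X$ of at most $cR(\varepsilon)/\varepsilon$ observation points, some $\tilde u\in\mathcal U_L$ satisfies $\Gamma_{\tilde u}=\Gamma_u$ on $X$ and $\sup_D|\tilde u-u|>\varepsilon$.*

*Proof:* Let $\delta$ be small and $\operatorname{card}X\le c_0R(\delta)/(4\delta)$. There are at least $1/(4\delta)$ disjoint slabs $\{|u-\lambda_0|<\delta\}$ with $|\lambda_0|\le\frac12$. One of them contains at most $c_0R(\delta)$ points of $X$. Let $A$ be the projection of these points on $Y$, and take $\psi$ from Lemma 5.3.

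Fix a smooth $\chi$ supported in $(-1,1)$, with $\chi(0)=1$. For a small constant $c_1$, the function
$$\Psi(y,\lambda)=c_1\psi(y)\,\chi\big((\lambda-\lambda_0)/\delta\big)$$
satisfies (8) with $h=\sqrt\delta$. Moreover, $\Psi_y(y,u(x))=0$ for all $x\in X$. The function $\tilde u$ of Lemma 5.1 differs from $u$ by $\sigma c_1\delta$ at some point of $\{u=\lambda_0\}\subset D$. Take $\delta=2\varepsilon/(\sigma c_1)$. □

Let $X$ be the set of points which a sequential design selects for $u=z-\|y\|^2/(4m)$. Theorem 5.1 applied to $X$ completes the proof of Theorem 2.1.

*Proof of Theorem 2.3:* An observation of $u=z-g(y)\in\mathcal U_1$ is a subgradient of $g$. Proposition 4.1 with $\lambda=0$ gives the upper bound.

For the lower bound, let $A$ be the set selected for $g=\|y\|^2/(4m)$. If $\operatorname{card}A\le c_0R(\delta)$, take $\psi$ from Lemma 5.3. For a small constant $c$, the function $g+c\psi$ is convex and 1-Lipschitz. It gives the same answers as $g$ and differs from it by $c\delta$. Take $\delta=2\varepsilon/c$. □

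## 6 Fixed Designs

### 6.1 A Tree of Plane Sections

We prove the upper bounds in Theorem 2.2. Let $\delta$ be small and let $J$ be the least integer with $2^{-J}\le\delta$. Subdivide $Y$ dyadically $J$ times, and join the center of each cube to the center of its parent. This gives a tree rooted at $0$, with $2^{jm}$ segments of length $\sqrt m\,2^{-j}$ in generation $j$. For $1\le j\le J$, put
$$b_j:=2^{j(m-2)/4},\qquad\eta_j:=\frac{\delta\,b_j}{\sum_ib_i},\qquad k_j:=\Big\lceil\frac{2^{-j}}{\eta_j}\Big\rceil,\qquad\tau_j:=\frac{\eta_j}{k_j}.$$
Divide each segment of generation $j$ into $k_j$ equal parts. Over every subdivision point, observe at all heights in $\tau_j\mathbb Z\cap[-3n-2,3n+2]$. Since $\eta_j\le2^{1-j}$, the number of points is at most
$$C\sum_j\frac{2^{jm}k_j^2}{\eta_j}\le C\sum_j\frac{2^{j(m-2)}}{\eta_j^3}=C\delta^{-3}\Big(\sum_jb_j\Big)^4 .$$
This is at most $C\delta^{-3}$ if $n=2$, $C\delta^{-3}\log^4(1/\delta)$ if $n=3$, and $C\delta^{-n}$ if $n\ge4$.

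To cross a segment of generation $j$ in either direction, round the height down to $\tau_j\mathbb Z$ and follow a polygon, rounding down at each step. By Lemma 3.1, $u$ decreases by at most $C\eta_j$. Every $y\in Y$ is within $\sqrt m\,\delta$ of a leaf $y'$. To pass between $y$ and $y'$, lower the height by $\|y-y'\|$. This move increases no $v\in\mathcal Q$, and decreases $u$ by at most $2L\sqrt m\,\delta$.

We can thus travel in either direction between the axis and the vertical line over $y$, with a total decrease of $u$ of at most $C_1\delta$. Choose $\delta=\varepsilon/(2C_1)$. If the trip starts where $|u|\le2n+1$, it stays where $|u|\le2n+2$, so that all its polygons consist of observed points.

Let $x\in D$ and let $v\in\mathcal Q$ agree with the data. The trip from $x$ to the axis, where $v=u$, gives $v(x)\ge u(x)-\varepsilon/2$. The trip from $(0,u(x)+\varepsilon/2)$ ends at or above $x$, and gives $v(x)\le u(x)+\varepsilon/2$. Hence $\operatorname{gap}(S)\le\varepsilon$.

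### 6.2 Hiding a Vertex

**Proposition 6.1** *For $L>1$ and small $\varepsilon$, $N_{\rm fix}(\varepsilon)\ge c\,\varepsilon^{-n}$.*

*Proof:* Given $N\ge1$ points, the box $[\frac12,1]^m\times[-\frac14,\frac14]$ contains a closed ball of radius $\rho=cN^{-1/n}$ which avoids them. Let $(y_0,z_0)$ be its center. Put $a=1-1/L$ and $\lambda_0=z_0+a\|y_0\|$. The two families
$$g_\lambda(y)=\lambda+a\|y-y_0\|-a\|y_0\|,$$
$$\tilde g_\lambda(y)=\lambda+a\max\{\|y-y_0\|,\ \rho/2-|\lambda-\lambda_0|\}-a\|y_0\|$$
define $u,\tilde u\in\mathcal U_L$. They coincide outside the closed set $\|y-y_0\|+|\lambda-\lambda_0|\le\rho/2$. The map $(y,\lambda)\mapsto(y,g_\lambda(y))$ sends this set into the ball. Hence $\Gamma_u=\Gamma_{\tilde u}$ at all $N$ points. But $u-\tilde u=a\rho/2$ at $(y_0,z_0+a\rho/2)\in D$. □

### 6.3 The Two Dimensional Case

For $n=2$ a stronger bound holds. We bend the level curves at random on many scales, so that no path which nearly follows them meets the design often. The successive averaging is inspired by regularization by noise [18].

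We use the bounded differences inequality [19] in the following form. If $F$ is a function of independent variables, and changing the $k$-th one changes $F$ by at most $d_k$, then
$$\mathbb E\,e^{s(F-\mathbb EF)}\le e^{s^2\sum d_k^2/8}\qquad(s\in\mathbb R).$$
Consequently, the maximum of $K$ such variables $F-\mathbb EF$ has expectation at most $(\frac12\sum d_k^2\,\log K)^{1/2}$.

**Proposition 6.2** *Let $n=2$ and $L>1$. For every set $X$ of $N\ge1$ observation points, there are $u,\tilde u\in\mathcal U_L$ with $\Gamma_u=\Gamma_{\tilde u}$ on $X$ and $\sup_D|u-\tilde u|\ge cN^{-1/3}$.*

*Proof:* Let $j_0$ be a large absolute integer, and let $J>j_0$ be the least integer such that $T:=6^J$ satisfies $T^3\ge4\cdot8^{j_0+1}N$. Put $h=1/T$, so that $h\ge cN^{-1/3}$. Let $\nu_j=8^jh^2$ and $I_i=((i-1)h,ih]$, $1\le i\le T$.

*Random level curves.* Fix a smooth $\chi$ equal to $1$ on $[0,1]$ and supported in $(-1,2)$. Let the $\xi_{j,k}$ be independent and uniform on $[-1,1]$, and set
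$$\gamma(y):=\frac{y^2}4+\sum_{j=j_0+1}^J\ \sum_{k\in\mathbb Z}\nu_j\,\xi_{j,k}\,\chi\Big(\frac y{4^jh}-k\Big).$$
The $j$-th layer has $C^2$ norm at most an absolute constant times $2^{-j}$. For large $j_0$, the double sum and its first two derivatives are thus bounded by $1/4$. Then $u(y,z):=z-\gamma(y)+\gamma(0)$ is $\alpha$-regular with $\alpha=\min\{1/4,1-1/L\}$.

Define
$$Z_i:=\{z-\gamma(y):(y,z)\in X,\ y\in I_i\},\qquad\phi_i(t):=\min\Big\{1,\Big(2-\frac{\operatorname{dist}(t,Z_i)}{\nu_{j_0}}\Big)_+\Big\},$$
with $\operatorname{dist}(t,\emptyset)=\infty$. For $j_0\le j\le J$, let $\phi_{i,j}(t)$ be the average of $\phi_i(t)$ over the layers of index at most $j$. Thus $\phi_{i,j_0}=\phi_i$, and $\phi_{i,J}$ is not random.

Each $\phi_{i,j}$ is $1/\nu_j$-Lipschitz. This is clear for $j=j_0$. For $j>j_0$, one bump of layer $j$, say the $k$-th, equals $1$ on $I_i$. Then $\phi_i(t)$ depends on $(t,\xi_{j,k})$ only through $t+\nu_j\xi_{j,k}$, and averaging over $\xi_{j,k}$ gives the claim.

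Since $\sum_i\int\phi_{i,J}\le4\nu_{j_0}N$, there is a nonrandom $t_*\in[-\frac14,\frac14]$ such that
$$\frac1T\sum_i\phi_{i,J}(t_*)\le8^{j_0+1}Nh^3\le\frac14 .$$

*Slowly varying paths.* Let $\mathcal M$ be the set of sequences $\mathbf t=(t_1,\dots,t_T)$ such that $\sum_{i=1}^T|t_{i+1}-t_i|\le h$, where $t_{T+1}=t_*$. Put $F_j(\mathbf t)=T^{-1}\sum_i\phi_{i,j}(t_i)$. This function is $1/\nu_j$-Lipschitz for the mean distance $T^{-1}\sum_i|t_i-t'_i|$. In particular,
$$\sup_{\mathcal M}F_J\le\tfrac14+h/\nu_J=\tfrac14+(3/4)^J.\tag{10}$$

Fix $j$ with $j_0<j\le J$, and let $K=6^{J-j}$. For $\mathbf t\in\mathcal M$, the sequence $t_i-t_*$ is the difference of two nonincreasing sequences with values in $[0,h]$. Split the indices into $K$ equal blocks. On each block, replace each monotone sequence by its minimum, rounded down to a multiple of $h/K$. This changes it by at most $2h/K$ in mean distance, and there are at most $\binom{2K}K\le4^K$ possible results. Hence $\mathcal M$ lies within $4h/K$ of a nonrandom set of at most $16^K$ sequences. Passing to that set changes $F_{j-1}-F_j$ by at most
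$$\frac{8h}{K\nu_{j-1}}=64\,(3/4)^j .$$

Fix a sequence $\mathbf t$ and condition on the layers above $j$. Then $F_{j-1}(\mathbf t)$ has mean $F_j(\mathbf t)$ and depends on at most $4T/4^j$ of the variables $\xi_{j,k}$. Each of them affects at most $3\cdot4^j$ intervals $I_i$. Thus $\sum d_k^2\le36\cdot4^j/T$, and
$$\mathbb E\sup_{\mathcal M}(F_{j-1}-F_j)\le64\,(3/4)^j+8\,(2/3)^{j/2}.$$
Sum over $j$ and use (10). For large $j_0$ we obtain $\mathbb E\sup_{\mathcal M}F_{j_0}\le\frac12$. Fix a realization with $\sup_{\mathcal M}F_{j_0}\le\frac12$. Then
$$\operatorname{card}\{i:\operatorname{dist}(t_i,Z_i)>h^2\}\ge T/2\qquad\forall\,\mathbf t\in\mathcal M.\tag{11}$$

*The second function.* Let $\ell_i(t)=h^2$ if $\operatorname{dist}(t,Z_i)>h^2$, and $\ell_i(t)=0$ otherwise. Define $\psi_0=0$ and
$$\psi_i(t):=\inf_s\big[\psi_{i-1}(s)+\ell_i(s)+|t-s|\big].$$
These functions are 1-Lipschitz, and $0\le\psi_i-\psi_{i-1}\le\ell_i$. Moreover,
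$$\psi_T(t_*)=\inf_{\mathbf t}\sum_{i=1}^T\big(\ell_i(t_i)+|t_{i+1}-t_i|\big)\ge h/2 .$$
Indeed, the sum exceeds $h$ if $\mathbf t\notin\mathcal M$, and (11) applies otherwise.

Let $\tilde\psi_i$ be the convolution of $\psi_i$ with a standard mollifier supported in $[-h^2,h^2]$. Then
$$|\tilde\psi_i'|\le1,\qquad|\tilde\psi_i''|\le Ch^{-2},\qquad0\le\tilde\psi_i-\tilde\psi_{i-1}\le h^2 .$$
Also $\tilde\psi_i=\tilde\psi_{i-1}$ on $Z_i$, and $\tilde\psi_T(t_*)\ge h/3$.

Fix a smooth $\beta:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Put $\Phi(y,t)=0$ for $y\le0$, and
$$\Phi(y,t)=\tilde\psi_{i-1}(t)+\beta\big(y/h-i+1\big)\big(\tilde\psi_i(t)-\tilde\psi_{i-1}(t)\big)\qquad(y\in I_i).$$
For a small constant $c_2$, the function $\Psi(y,\lambda)=c_2\Phi(y,\lambda-\gamma(0))$ satisfies (8), and $\Psi_y(y,u(x))=0$ on $X$. Lemma 5.1 gives $\tilde u\in\mathcal U_L$ with the same normals as $u$ on $X$. At $(1,t_*+\gamma(1))\in D$ we have $\tilde u-u\ge\sigma c_2h/3$. □

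This completes the proof of Theorem 2.2. In short: *in every dimension $n\ge2$, fixing the points in advance loses a power of $1/\varepsilon$.*

## 7 The Revealed Preference Problem

Afriat [20] and Varian [21] describe what a given finite set of choices reveals. Learning from demand has been studied under random budgets [22] and by queries for structured families of utilities [23]. Recovery from binary comparisons is studied in [24]. Our results concern the choice of the budgets when no functional form is assumed.

Consider $n$ goods, positive reference prices $\bar\pi$ with $\bar\pi_n=1$, a positive reference bundle $\bar\xi$, and scales $\rho,\kappa>0$. Associate with $x=(y,z)$ the prices and the income
$$\pi(y)=\bar\pi+\rho\,(y,0),\qquad b(x)=\langle\pi(y),\bar\xi\rangle-\rho\kappa z .$$
Our designs stay in a bounded set depending only on $n$, so that prices and incomes are positive for small $\rho$.

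Define $u(x)$ by the condition that the consumer is indifferent between the budgets $x$ and $(0,u(x))$. Up to an affine change of units, $-u$ is the money-metric indirect utility. It is quasiconvex, and (Q1) holds. Suppose that a bundle $\xi$ is chosen at $x$ and exhausts the income. With $p_i=(\bar\xi_i-\xi_i)/\kappa$ for $i\le m$,
$$b(x')-\langle\pi(y'),\xi\rangle=\rho\kappa\,\big(z+\langle p,y'-y\rangle-z'\big).$$
Thus (2) says that a budget which affords $\xi$ is at least as good as $x$. One choice from one budget is one observation. Condition (Q2) is the bound $\|p\|\le1$ on demand. Condition (Q3) bounds the marginal money-metric utility of income above and below; it is the counterpart, for indirect preferences, of the condition in [4].

Conversely, every $u\in\mathcal U_L$ arises from the continuous, increasing and quasiconcave utility
$$U(\xi)=\min_{y\in Y}\Big[-u\Big(y,\frac{\langle\pi(y),\bar\xi-\xi\rangle}{\rho\kappa}\Big)\Big].$$
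Indeed, a bundle affordable at $x$ satisfies $U(\xi)\le-u(x)$. Equality holds exactly when it exhausts the income and $p\in\Gamma_u(x)$. These bundles are positive on a given bounded range of budgets if $\rho$ and $\kappa$ are small.

Theorems 2.1 and 2.2 therefore describe how precisely welfare can be measured near a reference budget, for consumers satisfying (Q2) and (Q3). *With two goods and $N$ exact choices, the best guaranteed error has order $N^{-1/2}$ for a deterministic sequential experiment and $N^{-1/3}$ for a fixed list of budgets. For sequential experiments it has order $N^{-1/2}\log N$ with three goods, and $N^{-2/(n+1)}$ with $n\ge4$ goods.*

## 8 Conclusion

For Lipschitzian functions and exact observations, we have determined the deterministic sequential cost of convex level sets integration up to constant factors in every dimension. Multivalued normals do not increase its order, and neither does the requirement that all competitors in $\mathcal Q$ be excluded. Dimension three is critical, because every scale of the integration then contributes equally to the cost. For fixed designs the order is determined except when $n=3$, where the exact logarithmic factor remains open. Randomized designs and noisy observations are not treated here.
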